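\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\begin{document}
\title[Chaotic Boltzmann machines with three or more elements]
{Chaotic Boltzmann machines with three or more elements:
limits of sampling from every initial value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A chaotic Boltzmann machine with two elements is known to reproduce its
target distribution from every initial value, except for a null set of
parameters. We study how far this extends.
For three elements and any positive target, an open and dense set of
state-dependent speed coefficients gives positive topological entropy and
initial values whose empirical frequencies do not converge.
A three-element machine satisfies the two-element conclusion for almost all
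rescalings of its speeds if and only if it has an additive conserved quantity.
For pairwise models of any size with constant coefficients, the conclusion
holds for almost all coefficients if and only if no element has two neighbors.
On a tree, coefficients that depend on the neighboring states can restore it,
for almost all rescalings, with three elements but not with more.
The negative results concern worst-case initial values.
\end{abstract}

\maketitle

\section{Introduction}

Chaotic Boltzmann machines \cite{SIHA} replace the random updates of a
Boltzmann machine by a deterministic pseudo-billiard, and they sample several
spin models accurately in simulations \cite{S13}.
Suzuki \cite{S15} proved that a machine with two elements reproduces its
target distribution from \emph{every} initial value when a rotation number is
irrational. This condition fails only on a null set of parameters, and it can
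be restored by multiplying the speeds by constants.
He also reported that irrationality appears to matter for somewhat larger
machines.

Neklyudov, Bondesan, and Welling \cite{NBW} proved that the target is
invariant for any number $N$ of elements. They extended the reduction to a
rotation to targets in which every $N-1$ variables are independent, and
conjectured that in general ergodicity depends only on the speed constants and
not on the target.
Montes \cite{Mo} identified families of three-element machines with regular
motion, and found islands and unstable regions numerically in others.
These works do not decide which larger machines satisfy the conclusion of
\cite{S15}.

We show here that, in the parameter family of \cite{S15} with three elements,
the conclusion fails on an open and dense set, whatever the positive target is.
Thus no irrationality condition that holds almost everywhere can be
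sufficient, even within a small region of parameters.
We then determine exactly when almost every rescaling of the speeds gives the
conclusion, in three settings: all three-element machines, pairwise models of
any size with constant coefficients, and pairwise models on trees with local
coefficients.
As in \cite{S15}, the question is about all initial values. We do not claim
that the bad initial values have positive Lebesgue measure.

The density proof uses theorems of Franks \cite{F} and of Llibre and MacKay
\cite{LM}, following a scheme used by Guih\'eneuf and Koropecki \cite{GK} for
generic area-preserving homeomorphisms.
There, periodic orbits are made persistent by perturbing the map freely,
whereas we have only twelve parameters.
Our substitute comes from the change of variables in \cite{S15}.
It shows that periodic orbits exist on a polyhedral set of parameters, and
this set must have interior because it contains a curved one.

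\section{Chaotic Boltzmann Machines with Three or More Elements}

Let $P$ be a strictly positive distribution on $\{0,1\}^N$, and write
$s_{-i}$ for the states of the elements other than $i$.
Element $i$ has an internal state $x_i\in[0,1]$ with
\begin{equation}
\frac{dx_i}{dt}=(1-2s_i)\,C_i(s_{-i})\,P[s_i\mid s_{-i}]^{-1},
\end{equation}
where the coefficients $C_i(s_{-i})>0$ are parameters.
Whenever $x_i$ reaches $0$ or $1$, the state $s_i$ takes that value.
Several elements may switch at once.

Put $\theta_i=x_i$ if $s_i=0$ and $\theta_i=2-x_i$ if $s_i=1$.
Then $\theta$ moves on $\T^N=(\R/2\Z)^N$, which is divided into unit cells
labeled by $s_i=\lfloor\theta_i\rfloor \bmod 2$, and
\begin{equation}
\frac{d\theta_i}{dt}=\frac{w_i(s_{-i})}{P[s]},
\qquad w_i(s_{-i})=C_i(s_{-i})P[s_{-i}].
\end{equation}
We call $w$ the \emph{flux} and put $F_i=\sum_{s_{-i}}w_i(s_{-i})$.
Orbits are lifted to $\R^N$ without change of notation.
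Since every coordinate increases, orbits are unique in both time directions,
and each set $\{\theta_i=0\}$ is a global Poincar\'e section.
Since $w_i$ does not depend on $s_i$, the measure $P[s]\,d\theta$ is invariant
(see also \cite{NBW,Mo}).

We call a machine \emph{faithful} if
\begin{equation}
\lim_{T\to\infty}\frac1T\int_0^T \mathbf 1[s(t)=s']\,dt=P[s']
\label{eq:freq}
\end{equation}
for every initial value and every $s'$.
We call it \emph{erratic} if one of its Poincar\'e maps has positive
topological entropy and, for some initial value and some $s'$, the limit in
Eq.~\eqref{eq:freq} does not exist.
A \emph{detuning} replaces each $C_i(\cdot)$ by $c_iC_i(\cdot)$, where
$c\in(0,\infty)^N$.
A machine is \emph{tunable} if almost every detuning of it is faithful.
By \cite{S15}, every two-element machine is tunable.

\begin{prop}\label{p:dense}
Let $N=3$ and let $P$ be any positive distribution.
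The coefficients that give an erratic machine contain an open and dense subset
of $(0,\infty)^{12}$.
Moreover, for almost every choice of coefficients, the erratic detunings
contain an open and dense subset of $(0,\infty)^3$.
\end{prop}

For a function $a$ on $\{0,1\}$, write
$\int_0^{\theta}a=\int_0^\theta a(\lfloor x\rfloor\bmod 2)\,dx$.
An \emph{additive conserved quantity} is a nonzero function
$\sum_i\int_0^{\theta_i}a_i$ on $\R^N$ that is constant along orbits.
Equivalently, it is a nonzero solution of
\begin{equation}
\sum_i a_i(s_i)\,w_i(s_{-i})=0\qquad\text{for all } s.
\label{eq:cons}
\end{equation}
For $N=2$ there is always the solution $(a_1,a_2)=(w_2,-w_1)$.
For $N=3$ this is a linear system of eight equations in six unknowns.
Its solvability is unaffected by detuning.

\begin{prop}\label{p:three}
A three-element machine with an additive conserved quantity is tunable.
A three-element machine without one has a nonempty open set of erratic
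detunings.
\end{prop}

A \emph{Boltzmann distribution} has the form
$P[s]\propto\exp(\sum_{i\le j}J_{ij}s_is_j)$.
Elements $i<j$ are \emph{neighbors} if $J_{ij}\ne0$, which defines its graph.
A machine is \emph{local} if each $C_i$ depends only on the states of the
neighbors of $i$.

\begin{prop}\label{p:const}
Let $P$ be a Boltzmann distribution, and let the coefficients
$C_1,\dots,C_N$ be constants.
If every element has at most one neighbor, the machine is faithful for almost
every $(C_1,\dots,C_N)$.
Otherwise it is erratic for a nonempty open set of $(C_1,\dots,C_N)$.
\end{prop}

\begin{prop}\label{p:tree}
Let $P$ be a Boltzmann distribution whose graph is a tree.
If $N\le3$, there is a tunable local machine for $P$.
If $N\ge4$, every local machine for $P$ has a nonempty open set of erratic
detunings.
\end{prop}

The last two propositions hold however weak the nonzero couplings are.
They need some restriction on the coefficients, because the generally nonlocal
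choice $C_i=1/P[s_{-i}]$ has constant flux and is always tunable.

\section{Proof: Conserved Quantities}\label{s:cons}

After the time change $d\tau=dt/P[s]$, the dynamics becomes
\begin{equation}
d\theta_i/d\tau=w_i(s_{-i}).\label{eq:w}
\end{equation}
This affects neither the Poincar\'e maps nor the convergence of the vector of
empirical frequencies.
Faithfulness now means that every orbit spends the fraction $2^{-N}$ of its
time in each cell.
We may therefore identify a machine with its flux. For fixed $P$, the map
$C\mapsto w$ is a linear bijection of the positive orthant.

Orbits depend continuously on the initial value and on $w$, uniformly on
bounded time intervals.
Indeed, when these data converge, the orbits are uniformly Lipschitz, and any
limit curve has strictly increasing coordinates.
Such a curve meets the cell boundaries only at isolated times and solves the
equation in between, so it is the unique orbit.
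As cell boundaries are null sets, a machine is faithful if its flow, or
equivalently a Poincar\'e map, is uniquely ergodic.

We first need some facts about two elements.
Let $\phi^t$ be the flow on $\T^2$ of
\begin{equation}
X=\bigl(R_2(s_2),R_1(s_1)\bigr)/m(s_1,s_2),\label{eq:two}
\end{equation}
where $R_1,R_2,m$ are positive. It preserves $m\,d\theta$.
Put $|R_i|=R_i(0)+R_i(1)$ and, as in \cite{S15}, introduce
$y_i=|R_i|^{-1}\int_0^{\theta_i}R_i$, which has period $1$ on the torus.
The lifted orbits are the level lines of
\[
G=y_2-\alpha y_1,\qquad \alpha=|R_1|/|R_2|.
\]
If $\alpha=p/q$ in lowest terms, all orbits are closed and are labeled by
$G \bmod 1/q$. Let $\Pi(G)$ be the period. We also put
\[
\kappa=\sum_{s_1,s_2}(-1)^{s_1+s_2}\frac{m(s_1,s_2)}{R_1(s_1)R_2(s_2)}.
\]

\begin{lem}\label{l:two}
\textup{(a)} For all $\alpha$ outside a fixed null set, $\phi^t$ is
topologically conjugate to a minimal linear flow.

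\textup{(b)} If $\alpha$ is irrational, or if $\alpha$ is rational and $\Pi$
is constant, then $\phi^{t_n}\to\mathrm{id}$ uniformly on $\T^2$ for some
$t_n\to\infty$.

\textup{(c)} If $\alpha=p/q$ in lowest terms, $\kappa\ne0$, and neither
$pR_1(0)/|R_1|$ nor $qR_2(0)/|R_2|$ is an integer, then $\Pi$ is not constant.
\end{lem}

\begin{proof}
Along an orbit, $dt/dy_1=\rho(y_1,y_2):=|R_1|m/(R_1R_2)$.
Thus $\phi^t$ is the suspension of the rotation $\xi\mapsto\xi+\alpha$ with
return time $r(\xi)=\int_0^1\rho(y,\xi+\alpha y)\,dy$.
This function is continuous and piecewise linear, so its Fourier coefficients
are $O(n^{-2})$. Let $\bar r$ be its mean.

(a) Write $\|\cdot\|$ for the distance to $\Z$.
The series $\sum_{n\ge1}(n^2\|n\alpha\|)^{-2/3}$ is integrable over
$\alpha\in[0,1]$.
Hence $\sum_n(n^2\|n\alpha\|)^{-1}<\infty$ for almost every $\alpha$.
For such $\alpha$, Fourier series give a continuous $g$ with
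$r(\xi)=\bar r+g(\xi+\alpha)-g(\xi)$.
The flow is then conjugate to the suspension with constant return time.

(b) The rational case is clear, and the irrational case is a standard argument
(see \cite{H}).
Let $q_n$ be the continued fraction denominators of $\alpha$.
The Denjoy--Koksma inequality states that
$\sup_\xi|\sum_{j<q_n}g(\xi+j\alpha)-q_n\int g|$ is at most the variation
of $g$.
This supremum tends to zero for trigonometric polynomials, which approximate
$r$ in variation.
It therefore tends to zero for $g=r$, and we can take $t_n=q_n\bar r$.

(c) We have $\Pi(\xi)=\int_0^q\rho(y,\xi+py/q)\,dy$, so
\[
\int_0^1\Pi(\xi)e^{-2\pi iq\xi}\,d\xi
=q\int_{[0,1]^2}\rho(y_1,y_2)e^{2\pi i(py_1-qy_2)}\,dy_1dy_2 .
\]
Up to functions of a single variable, which do not contribute, $\rho$ equals
$|R_1|\kappa$ times the indicator of
$[0,R_1(0)/|R_1|)\times[0,R_2(0)/|R_2|)$.
The integral is nonzero by the assumptions.
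\end{proof}

Now let $N=3$. Using $\theta_3$ as time, the Poincar\'e map on $\theta_3=0$ is
$f=\phi_1^1\circ\phi_0^1$, where $\phi_b^t$ is the flow of
\begin{equation}
X_b=\bigl(w_1(s_2,b),\,w_2(s_1,b)\bigr)/w_3(s_1,s_2),\qquad b=0,1.
\label{eq:Xb}
\end{equation}
Both fields have the form \eqref{eq:two}.
Multiplying $w_3$ by $1/L$ turns $f$ into $\phi_1^L\circ\phi_0^L$.
Below, $(i,j,k)$ runs over the cyclic permutations of $(1,2,3)$, and for six
variables $u=(u_i(b))$ we put
\[
B_i(u)=\sum_{s_j,s_k}w_i(s_{-i})\,u_j(s_j)u_k(s_k).
\]
For any $a$, the linear forms $A_i=a_i(0)u_i(0)+a_i(1)u_i(1)$ satisfy
\begin{equation}
\sum_iA_iB_i=\sum_s\Bigl(\sum_ia_i(s_i)w_i(s_{-i})\Bigr)
u_1(s_1)u_2(s_2)u_3(s_3).\label{eq:poly}
\end{equation}
Thus $a$ solves Eq.~\eqref{eq:cons} exactly when this polynomial is zero.

\begin{proof}[Proof of the first half of Proposition~\ref{p:three}]
Let $a\ne0$ solve Eq.~\eqref{eq:cons}.
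Suppose first that some $a_i$ vanishes identically, say $a_3$.
Then $a_1$ and $a_2$ vanish nowhere, and
$w_1(s_2,b)/a_2(s_2)=-w_2(s_1,b)/a_1(s_1)$ depends only on $b$.
Hence $X_1=\lambda X_0$ for a constant $\lambda>0$.
The detuned Poincar\'e map is $\phi_0^{(1+\lambda)/c_3}$, where $\phi_0$ is now
formed with $c_1w_1$ and $c_2w_2$.
By Lemma~\ref{l:two}(a), for almost every $(c_1,c_2)$ and all but countably
many $c_3$, it is conjugate to a minimal translation.
These detunings are faithful.

Suppose next that no $a_i$ vanishes identically.
Complete $A_i$ to a basis $A_i,Y_i$ of the linear forms in $u_i$, and expand
\[
B_i=e_iA_jA_k+\beta_iA_jY_k+\beta_i'Y_jA_k+\beta_i''Y_jY_k .
\]
The identity $\sum A_iB_i=0$ gives $\beta_i''=0$, $\beta_i'=-\beta_k$, and
$\sum e_i=0$.
Choose numbers $\lambda_i$ with $e_i=\lambda_k-\lambda_j$, and put
$A_k'=\beta_iY_k+\lambda_kA_k$.
Then $B_i=A_jA_k'-A_kA_j'$.
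If $\mathbf a_i(b)\in\R^2$ is the coefficient of $u_i(b)$ in $(A_i,A_i')$,
this says that
\[
w_i=\det\bigl(\mathbf a_j(s_j),\mathbf a_k(s_k)\bigr),\qquad
F_i=\det(\mathbf b_j,\mathbf b_k),
\]
where $\mathbf b_i=\mathbf a_i(0)+\mathbf a_i(1)$.
By Cramer's rule, $\sum w_i\mathbf a_i=0$ and $\sum F_i\mathbf b_i=0$.
So $\sum_i\int_0^{\theta_i}\mathbf a_i$ is conserved, and its restriction
$\psi$ to $\theta_3=0$ satisfies
\[
\psi\circ f=\psi-\mathbf b_3=\psi+(F_1\mathbf b_1+F_2\mathbf b_2)/F_3 .
\]
The induced map $\psi:\T^2\to\R^2/(\Z\mathbf b_1+\Z\mathbf b_2)$ has degree
one, and it is affine with Jacobian $w_3>0$ on each cell.
Hence every point outside a null set has exactly one preimage.
If $F_1,F_2,F_3$ are rationally independent, every $f$-invariant probability
measure projects to Haar measure, so there is only one.
The same argument applies to every detuning for which the numbers $c_iF_i$ are
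rationally independent.
\end{proof}

For constant coefficients, Eq.~\eqref{eq:cons} has a probabilistic meaning.

\begin{lem}\label{l:pairs}
If a three-element machine with constant coefficients has an additive conserved
quantity, then at least two of the three pairs of states are independent under
$P$.
\end{lem}

\begin{proof}
We may take $C_i=1$, so that $\sum_ia_i(s_i)P[s_j,s_k]=0$.
Put $d_i=a_i(0)+a_i(1)$.
Summing over all three states gives $\sum d_i=0$.
Summing over $s_j,s_k$ then gives $a_i(s_i)=d_iP[s_i]$, so at least two of the
$d_i$ are nonzero.
Summing over $s_i$ alone gives $d_i(P[s_j,s_k]-P[s_j]P[s_k])=0$.
\end{proof}

In particular, some fluxes have no additive conserved quantity.
Those that have one lie in a proper algebraic subset of $\R^{12}$, which is a
null set.

\section{Proof: Persistent Periodic Orbits}

This section proves Proposition~\ref{p:dense}.
We use two theorems about a homeomorphism of $\T^2$ isotopic to the identity,
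with a lift $g$ to $\R^2$.

\begin{itemize}
\item[(F)] If it preserves Lebesgue measure and the mean of $g(z)-z$ is zero,
then $g$ has a fixed point \cite{F}.
\item[(LM)] If it has three periodic orbits with non-collinear rotation
vectors, then it has positive topological entropy. Moreover, every compact
connected subset of the triangle spanned by these vectors is the set of limit
points of $(g^n(z)-z)/n$ for some $z$ \cite{LM}.
\end{itemize}
Statement (F) also holds for a probability measure with a positive density.
Such a measure is carried to normalized Lebesgue measure by a homeomorphism of
the fundamental square that fixes its boundary \cite{OU}, and this conjugacy
preserves the mean displacement.

For a vector $h$ of three positive integers, let $T_h$ be the set of fluxes
having an orbit with $\theta(\tau)=\theta(0)+2h$ for some $\tau>0$.

\smallskip
\emph{Step 1: if $F=(F_1,F_2,F_3)$ is parallel to $h$, then $w\in T_h$.}
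Both flows $\phi_b$ preserve the probability measure
$\mu=w_3\,d\theta_1d\theta_2/F_3$.
The mean displacement of $f$ is therefore
$\int(X_0+X_1)\,d\mu=2(F_1,F_2)/F_3$.
Apply (F) to $f^{h_3}-2(h_1,h_2)$.

\smallskip
\emph{Step 2: $T_h$ has polyhedral slices.}
For $\ell=(\ell_i(b))\in(0,\infty)^6$, define a new flux by
\[
(\ell*w)_i=\ell_j(s_j)\,\ell_k(s_k)\,w_i .
\]
In the coordinates $y_i=\int_0^{\theta_i}\ell_i$, its equations are
$dy_i/d\tau=\ell_1(s_1)\ell_2(s_2)\ell_3(s_3)\,w_i$.
The common factor is a time change.
So the orbits of $\ell*w$ are those of the fixed velocities $w(s)$ in a grid of
boxes with side lengths $\ell_i(s_i)$.
Let $Q_\ell(n)$, $n\in\Z^3$, be the closed boxes. Their corners depend linearly
on $\ell$.

Consider the finitely many lattice paths $n^0,\dots,n^M$ with
$n^0\in\{0,1\}^3$ and $n^M=n^0+2h$ whose steps are standard basis vectors.
We have $\ell*w\in T_h$ if and only if, for one of these paths, there are
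points $y^0,\dots,y^M$ and durations $t_0,\dots,t_{M-1}\ge0$ with
\begin{gather*}
y^{\nu},\,y^{\nu+1}\in Q_\ell(n^\nu),\qquad
y^{\nu+1}=y^\nu+t_\nu\,w(n^\nu\bmod 2)\qquad(0\le\nu<M),\\
y^M_i=y^0_i+h_i\bigl(\ell_i(0)+\ell_i(1)\bigr)\qquad(i=1,2,3).
\end{gather*}
Zero durations account for simultaneous switches.
A segment of positive duration lies in the open box except at its ends,
because all components of $w$ are positive.

For fixed $w$, these are homogeneous linear equations and inequalities in
$(\ell,y,t)$. Hence
\[
\Lambda_h(w)=\{\ell\in(0,\infty)^6:\ell*w\in T_h\}
\]
is a finite union of polyhedral cones, intersected with the orthant.
Consequently, there are finitely many hyperplanes through the origin such that
every point of $\Lambda_h(w)$ outside them is an interior point.
With $\ell\equiv1$ and $w$ variable, the same description shows that $T_h$ is
semialgebraic, by the Tarski--Seidenberg theorem \cite{BCR}.

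\smallskip
\emph{Step 3: the orbits of Step 1 persist.}
We claim that almost every flux has the following property.
\begin{itemize}
\item[($*$)] For every $h$, each detuning whose vector $F$ is parallel to $h$
has a neighborhood, among the detunings, that is contained in $T_h$.
\end{itemize}
Fix $w$ with no additive conserved quantity.
For $u\in(0,\infty)^6$, the total fluxes of $u*w$ are $B_i(u)$.
The detunings of $u*w$ are the fluxes
$(\lambda_1u_1,\lambda_2u_2,\lambda_3u_3)*w$, where
$c_i=\lambda_j\lambda_k$ defines a diffeomorphism of $(0,\infty)^3$.
Up to a common factor, the only one with $F$ parallel to $h$ is $\ell(u)*w$,
where
\[
\ell_i(u)=B_i(u)\,u_i/h_i .
\]
By Step 1, $\ell(u)\in\Lambda_h(w)$ for every $u$.

Any hyperplane through the origin can be written as
$\sum_{i,b}h_ia_i(b)\ell_i(b)=0$ with $a\ne0$.
Substituting $\ell=\ell(u)$ in the left side gives the polynomial
\eqref{eq:poly}.
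This polynomial is nonzero, since $w$ has no additive conserved quantity.
By Step 2, $\ell(u)$ is therefore an interior point of $\Lambda_h(w)$ for
almost every $u$.
There are countably many $h$, so $u*w$ has property ($*$) for almost every $u$.

This holds for almost every $w$, and ($*$) is a countable intersection of
semialgebraic conditions.
By Fubini's theorem, there is a $u$ such that $u*w$ has property ($*$) for
almost every $w$.
Since $w\mapsto u*w$ is a linear bijection of the orthant, the claim follows.

\smallskip
\emph{Step 4: three periodic orbits.}
Let $E$ be the union of the sets $T_h\cap T_{h'}\cap T_{h''}$ over linearly
independent $h,h',h''$.
For a flux in $E$, the map $f$ has three periodic orbits with non-collinear
rotation vectors.
By (LM), it has positive entropy and an orbit along which
$(\theta_1,\theta_2)/\theta_3$ does not converge.
Convergence of all empirical frequencies would force this ratio to converge.
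Thus every flux in $E$ is erratic.

Let $w$ have property ($*$), and let $U$ be a nonempty open set of detunings.
The vectors $(c_iF_i)$, $c\in U$, fill an open set, so one of them is parallel
to some $h$.
By ($*$), a nonempty open subset of $U$ lies in $T_h$.
Repeating this twice inside that subset, with linearly independent vectors,
gives a nonempty open subset of $U$ that lies in $E$.
This proves the second assertion of Proposition~\ref{p:dense}.

By Fubini's theorem, $E$ now meets every nonempty open set of fluxes in a set
of positive measure.
It is a countable union of semialgebraic sets, and the boundary of a
semialgebraic set is null.
Hence the interior of $E$ is dense, which is the first assertion. \qed

\section{Proof: Shear Dynamics}

The preceding argument applies to almost every machine. To treat every machine
we construct a horseshoe.
The mechanism is that of linked twist maps \cite{D}, and we argue with crossing
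paths as in \cite{KY}.

The \emph{marginal} of a flux on a subset of the elements is obtained by
averaging each $w_i$, for $i$ in the subset, over the states of the elements
outside it.
The case $N=3$ of the following lemma is the second half of
Proposition~\ref{p:three}.

\begin{lem}\label{l:shear}
If the marginal of a machine on some three elements has no additive conserved
quantity, then the machine has a nonempty open set of erratic detunings.
\end{lem}

\begin{proof}
In Steps 1--4, $w$ denotes this three-element marginal.

\smallskip
\emph{Step 1: two algebraic consequences.}
For each face $\{s_k=b\}$ of $\{0,1\}^3$, put
$\kappa_{k,b}=\sum(-1)^{s_i+s_j}w_k/(w_iw_j)$, summed over the face.
If $E_s(a)$ is the left side of Eq.~\eqref{eq:cons}, then
\[
\sum_{s:\,s_k=b}(-1)^{s_i+s_j}\frac{E_s(a)}{w_iw_j}=a_k(b)\,\kappa_{k,b},
\]
because $a_i/w_j$ does not depend on $s_j$ and $a_j/w_i$ does not depend on
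$s_i$.
If all $\kappa_{k,b}$ vanished, any three equations on a face would imply the
fourth.
The four equations at $000,100,010,001$ would then imply all eight, and there
would be a nonzero solution.
After relabeling elements and states, we may thus assume $\kappa_{3,0}\ne0$.

Let $\alpha_b$, $G_b$, and $y^{(b)}$ be the objects of Section~\ref{s:cons} for
the field $X_b$ in Eq.~\eqref{eq:Xb}.
Let $D(s_1,s_2)$ be the derivative of $G_0$ along $X_1$.
It is not constant, since otherwise $G_0+\int_0^{\theta_3}a_3$ with
$a_3(0)=0$ and $a_3(1)=-D$ would be conserved.
In particular, there is a cell in which $X_0$ and $X_1$ are not parallel.

We use the detuning $(1,\gamma,1/L)$, and from now on form
$X_b,\phi_b,\alpha_b,G_b$ with $\gamma w_2$ in place of $w_2$.
The Poincar\'e map is $f=\phi_1^L\circ\phi_0^L$.
The coordinates $y^{(b)}$ do not depend on $\gamma$, while $\alpha_b$ and the
derivative of $G_b$ along $X_{1-b}$ are proportional to $\gamma$.
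Choose $\gamma$ so that $\alpha_0=p/q$, where $q<p<2q$ are large primes.
Then $\gamma$ stays in a fixed compact subset of $(0,\infty)$.
A number in $(0,1)$ becomes an integer on multiplication by at most one prime.
So by Lemma~\ref{l:two}(c), the period of $\phi_0$ is not constant for large
$q$.

\smallskip
\emph{Step 2: long paths.}
We work in $\R^2$. The oscillation of a function on a path is its maximum
minus its minimum.
Suppose that $\alpha_b=p_b/q_b$ in lowest terms; thus $q_0=q$.
Call a path \emph{$b$-long} if $G_b$ has oscillation at most $1/q_b$ on it and
$y_1^{(b)}$ has oscillation exactly $3q_b$.
Its diameter is $O(q_b)$. Here and below, implied constants are independent of
$q$ and $L$.

Let $z,z'$ lie on one orbit segment of $\phi_b$ within a cell.
Then every $b$-long path has a lattice translate that passes within $O(1/q_b)$
of both points.
Indeed, lattice translations shift $G_b$ by arbitrary multiples of $1/q_b$, so
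we can arrange $|G_b-G_b(z)|\le2/q_b$ on the path.
Those that preserve $G_b$ shift $y_1^{(b)}$ by arbitrary multiples of $q_b$, so
we can also make its range contain the values at $z$ and $z'$.
Applying this in a cell where $X_0$ and $X_1$ are not parallel gives the
following, with $\delta>0$ independent of $q$.
\begin{itemize}
\item[(A)] A $b$-long path is $O(1/q_b)$-dense in $\T^2$, and the oscillation
of $G_{1-b}$ on it is at least $\delta-O(1/q_b)$.
\end{itemize}

Let $I$ be a closed interval of length at most $1/q_b$.
A path \emph{crosses} $I$ (for $G_b$) if $G_b$ stays in one translate
$I+n/q_b$, $n\in\Z$, and takes the two end values at the ends of the path.
Any path on which $G_b$ has oscillation at least $2/q_b$ has a subpath that
crosses $I$.
In time $L$, an orbit of period $\Pi$ advances $y_1^{(b)}$ by
$q_bL/\Pi+O(q_b)$. This gives the second fact.
\begin{itemize}
\item[(B)] Suppose that the periods at the two ends of $I$ differ, and let
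$K>0$. For all large $L$, the image under $\phi_b^L$ of every path of diameter
at most $K$ that crosses $I$ has a $b$-long subpath.
\end{itemize}

\smallskip
\emph{Step 3: the second flow bends long paths.}
We claim that, for large $q$, there are a number $K$ and arbitrarily large $L$
with the following property.
\begin{itemize}
\item[(C)] The image under $\phi_1^L$ of every $0$-long path has a subpath of
diameter at most $K$ on which $G_0$ has oscillation at least $3/q$.
\end{itemize}

Suppose first that Lemma~\ref{l:two}(b) applies to $\phi_1$.
Fix a small $t>0$, independent of $q$.
The periodic function $G_0\circ\phi_1^t-G_0$ equals $t\gamma D$ on a fixed
neighborhood of the center of each cell.
By (A), a $0$-long path visits all these neighborhoods when $q$ is large.
Since $D$ is not constant, the oscillation of $G_0\circ\phi_1^t$ on the path is
at least $\delta'-1/q$, with $\delta'>0$ independent of $q$.
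This exceeds $4/q$ for large $q$.
The lift of $\phi_1^{t_n}$ differs from a lattice translation by an amount that
tends uniformly to zero.
Hence (C) holds for $L=t+t_n$ and large $n$, with $K=O(q)$.

Otherwise $\alpha_1=p_1/q_1$ is rational and the period of $\phi_1$ is not
constant.
The ratio $\alpha_1/\alpha_0$ is then a rational number independent of $q$, so
$q$ divides $q_1$ when $q$ is large.
Choose an interval $I$ of length at most $1/q_1$ whose ends have different
periods for $\phi_1$.
By (A), every $0$-long path has a subpath that crosses $I$ for $G_1$.
By (B), for large $L$ its image under $\phi_1^L$ has a $1$-long subpath.
By (A) again, $G_0$ has oscillation at least $3/q$ on that subpath.
So (C) holds with $K=O(q_1)$.

\smallskip
\emph{Step 4: a horseshoe that tolerates errors.}
Fix such $q$ and $K$.
The period of $\phi_0$ is continuous, piecewise linear, and not constant.
Choose disjoint closed intervals $I_0,I_1$ of positive length in a subinterval
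of $(0,1/q)$ on which it is strictly monotone.
Let $Z_0,Z_1\subset\T^2$ be the corresponding disjoint closed annuli.
Choose $L$ as in (C), so large that (B) holds for $I_0$ and $I_1$ with
diameter $K+1$.
For large $L$, the advances of $\theta_1$ under $\phi_0^L$ on $Z_0$ and on
$Z_1$ also lie in two disjoint compact intervals.

Consider any machine with $N\ge3$ elements.
Let $\hat g$ and $\hat f$ be its lifted maps from $\theta_3=0$ to
$\theta_3=1$ and to $\theta_3=2$, and let $\pi$ be the projection to
$(\theta_1,\theta_2)$.
We show that, for a sufficiently small $\varepsilon>0$, it is erratic whenever
\begin{equation}
\sup|\pi\circ\hat g-\phi_0^L\circ\pi|<\varepsilon,\qquad
\sup|\pi\circ\hat f-f\circ\pi|<\varepsilon.\label{eq:close}
\end{equation}
Say that a path in $\R^{N-1}$ has type $e\in\{0,1\}$ if its projection has
diameter at most $K+1$ and crosses $I_e$ for $G_0$.
By (B), (C), and \eqref{eq:close}, the image under $\hat f$ of a path of either
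type has a subpath whose projection has diameter at most $K+1$ and
$G_0$-oscillation at least $2/q$.
The image therefore has subpaths of both types.
By taking nested parameter intervals, we obtain for every binary sequence
$(e_n)_{n\ge0}$ a point $z$ with $\pi\hat f^n(z)\in Z_{e_n}$ for all $n$.
Hence the Poincar\'e map has entropy at least $\log 2$.

For small $\varepsilon$, the advance of $\theta_1$ during the $n$th visit to
$s_3=0$ lies in one of two disjoint compact intervals, according to $e_n$.
If $(e_n)$ alternates between constant blocks of rapidly growing lengths, the
average advance per visit does not converge.
But this average is the ratio of the integrals of $\mathbf 1[s_3=0]$ times the
velocities of $\theta_1$ and of $\theta_3$.
It would converge if all empirical frequencies did. So the machine is erratic.

\smallskip
\emph{Step 5: the remaining elements.}
Return to the given machine, and let $w^{(n)}$ be its marginal on the first $n$
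elements.
Fix $c_1,\dots,c_{n-1}$ and let $c_n\to\infty$.
In the time of Eq.~\eqref{eq:w}, the first $n-1$ coordinates of the orbits of
the detuned $w^{(n)}$ converge to the orbits of the detuned $w^{(n-1)}$,
uniformly in the initial value and on bounded time intervals.
To see this, repeat the compactness argument at the start of
Section~\ref{s:cons}.
On a compact time interval during which a limit curve is inside a cell,
$\theta_n$ eventually has the constant speed $c_nw^{(n)}_n$.
It thus spends half of the time in each state, up to an error that tends to
zero, and the limit curve has the averaged velocity.

Take $(c_1,c_2,c_3)=(1,\gamma,1/L)$, and choose $c_4,\dots,c_N$ large, one
after another.
The speeds of the first three coordinates are bounded above and below
independently of these choices, so we obtain \eqref{eq:close}.
By continuity, \eqref{eq:close} persists for all nearby detunings.
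\end{proof}

\section{Proof: Larger Machines}

\begin{proof}[Proof of Proposition~\ref{p:const}]
Suppose that no element has two neighbors.
In the original time, the machine is a direct product of machines with one or
two elements.
By Lemma~\ref{l:two}(a), for almost all ratios of the constants within the
pairs, each factor is conjugate to a minimal linear flow.
Multiplying the constants of one factor by a common number rescales its time.
For almost all such numbers, the frequencies of all the factors together are
rationally independent.
The product is then uniquely ergodic, and hence faithful.

Conversely, suppose that there is no nonempty open set of erratic constants.
The marginal on a triple has flux proportional to $C_iP[s_j,s_k]$.
By Lemmas~\ref{l:shear} and~\ref{l:pairs}, every triple contains at most one
dependent pair, so the dependent pairs are disjoint.
Let $Q$ be the product of the marginals of $P$ on these pairs and on the
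remaining single elements.
Then $P$ and $Q$ have the same two-element marginals, and $\log(P/Q)$ is a
polynomial of degree at most two. Therefore
\[
\sum_s\bigl(P[s]-Q[s]\bigr)\log\bigl(P[s]/Q[s]\bigr)=0 .
\]
Each term is nonnegative, so $P=Q$.
Thus only the dependent pairs can be neighbors, and no element has two
neighbors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tree}]
For $N\le2$, constant coefficients suffice.
For $N=3$, let $3$ be the middle element of the path, so that $C_3$ is
unrestricted.
Take $C_2=1$ and $C_1(s_3)=\lambda^{s_3}$, and define $C_3$ by
\[
w_3(s_1,s_2)=w_1(s_2,1)\,w_2(s_1,0)-w_1(s_2,0)\,w_2(s_1,1).
\]
This is positive for large $\lambda$.
Equation~\eqref{eq:cons} has the solution $a_1=w_2(s_1,0)$,
$a_2=-w_1(s_2,0)$, $a_3=-s_3$.
The machine is local, and it is tunable by Proposition~\ref{p:three}.

Let $N\ge4$. By Lemma~\ref{l:shear}, it suffices to rule out a local machine
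all of whose three-element marginals have additive conserved quantities.
Suppose that one exists, and detune it so that each $w_i$ is a probability
distribution of $s_{-i}$.

Let $i,j,k$ be distinct elements, with $j$ on the path from $i$ to $k$.
Put $p^b=P[s_i=\cdot\mid s_j=b]$ and $q^b=P[s_k=\cdot\mid s_j=b]$.
Both $p^0,p^1$ and $q^0,q^1$ are bases of $\R^2$, because the transition matrix
along each edge of the tree is invertible.
Let $\mu$ and $\nu$ be the laws of $s_j$ under $w_i$ and $w_k$, with odds
$r_i=\mu_1/\mu_0$ and $r_k=\nu_1/\nu_0$.
By locality and the Markov property, the law of $s_k$ given $s_j=b$ under $w_i$
is $q^b$. Likewise, the law of $s_i$ given $s_j=b$ under $w_k$ is $p^b$.

Write the law of $(s_i,s_k)$ under $w_j$ as
$\sum W_{bb'}\,p^b\otimes q^{b'}$, where $\sum W_{bb'}=1$.
Write a nonzero solution of Eq.~\eqref{eq:cons} for this triple as
$a_i=\xi_0p^0+\xi_1p^1$, $a_k=\eta_0q^0+\eta_1q^1$, and $a_j(b)=-\zeta_b$.
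The equations for $s_j=0$ and $s_j=1$ become
\[
\zeta_0W=\begin{pmatrix}\mu_0\xi_0+\nu_0\eta_0&\nu_0\eta_1\\
\mu_0\xi_1&0\end{pmatrix},\qquad
\zeta_1W=\begin{pmatrix}0&\mu_1\xi_0\\
\nu_1\eta_0&\mu_1\xi_1+\nu_1\eta_1\end{pmatrix}.
\]
The numbers $\zeta_0,\zeta_1$ cannot both vanish, since then $a=0$.
If $\zeta_0\ne0$, then $W_{11}=0$.
Hence $\mu_1\xi_1+\nu_1\eta_1=0$, which means $r_iW_{10}+r_kW_{01}=0$.
It follows that $\zeta_0W_{00}=\zeta_1(W_{01}/r_i+W_{10}/r_k)=0$.
The case $\zeta_1\ne0$ is symmetric and gives the same three relations.
Since $W_{01}+W_{10}=1$, we conclude that $r_i\ne r_k$, and that the law of
$s_i$ under $w_j$ is
\begin{equation}
(1-x)\,p^0+x\,p^1,\qquad x=\frac{r_k}{r_k-r_i}\notin[0,1].\label{eq:tree}
\end{equation}

A tree with at least four vertices contains either a star with center $j$ and
leaves $i,k,l$, or a path $i,j,k,l$.
In both cases, Eq.~\eqref{eq:tree} applies to the triples $(i,j,k)$ and
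$(i,j,l)$.
They must give the same $x$, so $r_k=r_l$.
In other words, $s_j$ has the same law under $w_k$ and under $w_l$.

For the star, this contradicts the inequality $r_k\ne r_l$ for the triple
$(k,j,l)$.
For the path, apply Eq.~\eqref{eq:tree} to the triple $(j,k,l)$.
It shows that the law of $s_j$ under $w_k$ is not a convex combination of
$P[s_j=\cdot\mid s_k=0]$ and $P[s_j=\cdot\mid s_k=1]$.
By locality, the law of $s_j$ under $w_l$ is such a combination.
This is again a contradiction.
\end{proof}

\section{Concluding Remarks}

The two-element theorem rests on an additive conserved quantity, and for three
elements this quantity is necessary as well as sufficient for tunability.
Almost every three-element machine lacks it, and is erratic for an open and
dense set of detunings.
For Boltzmann distributions on connected graphs, tunability stops at two
elements if the coefficients are constant. On trees it stops at three if they
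are local.

The simplest choice $C_i\equiv1$ is never faithful for $N=3$, whatever the
positive target is.
In that case $F=(1,1,1)$, so Step 1 in the proof of
Proposition~\ref{p:dense} gives a periodic orbit with six switches per period.
It misses at least two of the eight states.

Proposition~\ref{p:const} also shows that the conjecture of \cite{NBW} is false
if ergodicity is understood as faithfulness.
Rationally independent constants are faithful for the uniform target, and every
nonempty open set contains such constants.
Our results do not address the version for almost every initial value.

Two further questions are not settled here.
We do not know whether the erratic three-element machines have full measure.
For $N\ge4$, our open sets use widely separated speeds, and we do not know
whether erratic machines are dense. The argument for $N=3$ relies on
two-dimensional theorems that have no direct counterpart there.

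\end{document}
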